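\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\child}{\mathit{child}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\scrL}{\mathscr{L}}

\begin{document}

\title{Randomized Streett Complementation:\\ A Jump at Zero Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Zhang proved that complementing a Streett automaton with $n$ states and $k$ pairs into a union-closed automaton, such as a B\"uchi, parity or Streett automaton, takes $2^{\Theta(n\lg n+n\mu\lg\mu)}$ states, where $\mu=\min(n,k)$. We ask whether this bound survives when the complement may toss coins.

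It does not survive any positive error. For every $\delta>0$ and every nondeterministic Muller automaton with $n$ states, we construct a probabilistic parity automaton with $2^{O(n\lg n)}$ states that accepts each word of the complement with probability at least $1-\delta$, and each other word with probability $0$. The number of states depends neither on $\delta$ nor on the acceptance condition, and the result covers Streett and Rabin automata with any number of pairs.

With zero error, in contrast, union-closed probabilistic complements still need $2^{\Omega(n\lg n+n\mu\lg\mu)}$ states for Streett automata with $k\ge2$, and doubly exponentially many for Rabin automata with exponentially many pairs. Acceptance is on states throughout. At positive error our lower bound is only $2^n$.
\end{abstract}

\section{Introduction}

To complement an $\omega$-automaton is to build an automaton for the words it rejects. The operation underlies language containment and the decision procedures for monadic second-order logic, and its cost depends heavily on the acceptance condition. For B\"uchi automata with $n$ states the cost is $2^{\Theta(n\lg n)}$. For Streett automata with $k$ pairs, Cai and Zhang~\cite{CZ11a,CZ11b} determined it to be
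\[
2^{\Theta(n\lg n+n\mu\lg\mu)},\qquad \mu=\min(n,k),
\]
provided the output is union-closed. This is $2^{\Theta(n^2\lg n)}$ for $k\ge n$.

Since a construction matches this lower bound, it cannot be raised at this granularity. One can still ask to which outputs it extends. Its proof forces the complement to test two large objects for equality, which is the standard example of a task that randomness makes cheap. We therefore let the complement be a probabilistic automaton. The answer turns on whether it is allowed to err.

\paragraph{Related Work.}
The lower bounds for B\"uchi complementation are due to Michel~\cite{Mic88,Lod99} and Yan~\cite{Yan06}, and Safra's determinization~\cite{Saf88} matches them in the exponent up to a constant factor. Streett automata can be determinized at the same asymptotic cost as they can be complemented~\cite{CZ12}; see~\cite{TWD20} for a refinement. Rabin complementation needs $2^{\Omega(nk\lg n)}$ states, even for $k$ exponential in $n$~\cite{CZL09}.

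Probabilistic $\omega$-automata were developed by Baier, Gr\"o{\ss}er and Bertrand~\cite{BBG09,BGB12}, and studied further in~\cite{CSV11,LP20}. For acceptance with positive probability, \cite{BBG09} presents languages on which they are exponentially smaller than nondeterministic Streett automata, and a polynomial translation from probabilistic Streett to probabilistic B\"uchi automata. We take from this line of work the idea of testing randomly chosen obligations. The memory saved by randomization has also been studied for Muller games~\cite{Hor09} and for resolving nondeterminism~\cite{HPT25}. We know of no published bounded-error complement for Streett, Rabin or Muller automata that is asymptotically smaller than the classical ones.

\paragraph{Fooling Set.}
The proof in~\cite{CZ11a} follows Michel's scheme. It exhibits $n!\,(k!)^n$ words such that the complement contains the infinite repetition of each, but no word that alternates between two of them. The scheme says little about probabilistic automata, even without error. For instance, the eventually constant words over $m$ letters have a fooling set of size $m$. Yet they are recognized almost surely by an automaton with $O(\lg m)$ states. It stores one random bit of the last letter together with its position, compares it with the next letter, and accepts if it finds only finitely many mismatches.

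\paragraph{Splitting.}
For zero error we replace the fooling set by a binary tree of comparisons, as in the lower bound for sorting or in Littlestone's mistake trees~\cite{Lit88}. We count the recurrent classes of the complement on subalphabets. The count at a node of the tree is at least the sum of the counts at its children, so there are at least as many states as leaves.

\paragraph{Gauges and Probes.}
A Muller automaton accepts if, for one of up to $2^n$ sets $X$, some run visits exactly $X$ infinitely often. One set can be checked with $2^{O(n\lg n)}$ states, but a set chosen at random is usually the wrong one. The complement has to keep moving between the sets, and it cannot know how long to spend on each, because the relevant events may be arbitrarily far apart.

We give each $X$ a deterministic automaton, called a \emph{gauge}, which tells when a check has become redundant: this happens when a check started one step later has caught up with it. Checks that are not yet redundant are called \emph{probes}, and only boundedly many exist at any time. An automaton that enters each probe with small probability is therefore idle with high probability at every moment, and so it has a chance to enter every probe.

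\paragraph{Our Results.}
We prove the following.
\begin{enumerate}
\item For every $\delta>0$, every Muller automaton with $n$ states has a probabilistic parity complement with one-sided error $\delta$ and $2^{O(n\lg n)}$ states (Theorem~\ref{thm:upper}). Only the transition probabilities depend on $\delta$. The same holds for the language itself in place of its complement. It follows that the complement is also recognized, with positive probability, by a probabilistic B\"uchi automaton with $2^{O(n\lg n)}$ states (Corollary~\ref{cor:buchi}).
\item With zero error and union-closed acceptance, the bound of Cai and Zhang holds for probabilistic automata, and is tight, for $k\ge2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). In the same model, Rabin automata with exponentially many pairs need doubly exponentially many states.
\end{enumerate}
Parity automata are union-closed, so the two results apply to the same kind of output. An arbitrarily small error thus removes the dependence on the index, and for Rabin automata it removes an exponential. We do not show that $2^{O(n\lg n)}$ is optimal at positive error. Our lower bound there is $2^n$ (Proposition~\ref{prop:subset}).

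\paragraph{Paper Organization.}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:lower} proves the lower bound for zero error, and Section~\ref{sec:upper} gives the construction for positive error. Section~\ref{sec:conclusion} discusses what remains open. The gauges are built in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic Notations.}
We write $[i..j]$ for $\{i,\dots,j\}$ and $[i..j)$ for $[i..j-1]$. The letters of an infinite word $w$ are $w(0),w(1),\dots$, and $w[s..t)$ is the factor $w(s)\cdots w(t-1)$. \emph{Time $t$} is the moment just before $w(t)$ is read. For a relation $\sigma$ and a set $R$, the image of $R$ under $\sigma$ is $\sigma(R)$.

\paragraph{Automata and Runs.}
A nondeterministic \emph{Muller automaton} $\calA=\langle\Sigma,S,Q,\Delta,\calF\rangle$ has a finite state set $S$, initial states $Q\subseteq S$, transitions $\Delta\subseteq S\times\Sigma\times S$ and a family $\calF\subseteq2^S$. A run $\varrho$ is accepting if the set $\Inf(\varrho)$ of states it visits infinitely often belongs to $\calF$. The words with an accepting run form the language $\scrL(\calA)$.

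\paragraph{Acceptance Conditions.}
The following conditions describe special families $\calF$.
\begin{itemize}
\item \emph{B\"uchi}: $\Inf(\varrho)$ meets a given set.
\item \emph{Parity}: states carry priorities, and the largest priority in $\Inf(\varrho)$ is even.
\item \emph{Streett}: for each of $k$ pairs $\langle G,B\rangle$, if $\Inf(\varrho)$ meets $G$ then it meets $B$.
\item \emph{Rabin}: for one of $k$ pairs $[G,B]$, $\Inf(\varrho)$ meets $G$ and avoids $B$.
\end{itemize}
The number $k$ is the \emph{index}. We call an automaton \emph{union-closed} if $\calF$ is closed under union. B\"uchi, parity and Streett automata are union-closed.

\paragraph{Probabilistic Automata.}
A probabilistic automaton $\calP$ has a finite state set, an initial distribution, a stochastic matrix for each letter and an acceptance condition as above. Each infinite word, fixed in advance, defines a probability measure on runs. We say that $\calP$ \emph{recognizes $K$ with error $\delta$} if it accepts each word in $K$ with probability at least $1-\delta$, and each word outside $K$ with probability $0$. For $K=\overline{\scrL(\calA)}$ we call $\calP$ a \emph{complement of $\calA$ with error $\delta$}. \emph{Zero error} means $\delta=0$.

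\section{Lower Bound}
\label{sec:lower}

The plan is as follows. We define automata that test several directed graphs for cycles, generalizing the language of Michel~\cite{Mic88,Lod99}. We then show that a union-closed zero-error complement needs as many states as there are ways to order the vertices of each graph.

\begin{definition}[Encoding]
Let $H$ be a disjoint union of complete directed graphs without loops, with arc set $E$. An automaton $\calA$ \emph{encodes} $H$ if there are nonempty words $w_e$ for $e\in E$, called \emph{blocks}, with the following property. A word $w_{e_0}w_{e_1}\cdots$ is in $\scrL(\calA)$ if and only if the arcs occurring infinitely often in $e_0e_1\cdots$ contain a directed cycle.
\end{definition}

Our two witnesses are modelled on the full automata of~\cite{CZ11a,CZL09}. Each has a set $Q$ of $n$ initial states and some further states, called \emph{hubs}. For any two states $s,s'$ there is a letter $\sigma_{s,s'}$, whose transitions are $s\to s'$ and $q\to q$ for all $q\in Q$. For $p,q\in Q$ and hubs $s_1,\dots,s_j$ with $j\ge1$, put
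\[
W(p\,s_1\cdots s_j\,q)=\sigma_{p,s_1}\sigma_{s_1,s_2}\cdots\sigma_{s_j,q}.
\]
A path that starts in $Q$ and reads this word either stays where it is or takes the \emph{detour} $p\,s_1\cdots s_j\,q$.

\begin{definition}[Witnesses]
The Streett automaton $\calS$ has hubs $g_1,\dots,g_k$ and $b_1,\dots,b_k$. Its pairs are $\langle\{g_i\},\{b_i\}\rangle$ for $i\in[1..k]$, and $\langle Q,\{b_1,\dots,b_k\}\rangle$.

The Rabin automaton $\calR$ has a set $P$ of $r\ge2$ hubs. Its pairs are $[Y_i,P\setminus Y_i]$, where $Y_1,\dots,Y_k$ are distinct subsets of $P$ of size $\lfloor r/2\rfloor$.
\end{definition}

\begin{lemma}
\label{lem:encode}
$\calS$ encodes the union of one complete graph on $n$ vertices and $n$ complete graphs on $k$ vertices. $\calR$ encodes the union of $k$ complete graphs on $n$ vertices.
\end{lemma}

\begin{proof}
For $\calS$, take one graph on $Q$, in which the arc $p\to q$ has the block $W(p\,b_1\cdots b_k\,q)$. For each $q\in Q$ take a graph $H_q$ on $[1..k]$, in which the arc $i\to j$ has the block $W(q\,g_i\,b_j\,q)$.

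Suppose that all arcs of some cycle recur. If the cycle lies on $Q$, a run can go around it forever, waiting at each state for the next arc. This run visits every $b_i$ infinitely often and is accepting. If the cycle lies in $H_q$, consider the run that starts at $q$ and takes exactly the detours of the cycle. It visits $g_i$ infinitely often just when $i$ is on the cycle, and the same holds for $b_i$. So it is accepting.

Conversely, an accepting run takes infinitely many detours, because of the last pair. Let $V\ne\emptyset$ be the set of arcs whose detours it takes infinitely often. If $V$ contains arcs on $Q$, then the head of each such arc is the tail of another, which gives a cycle. Otherwise $V$ lies in a single $H_q$. The first $k$ pairs then say that every tail is also a head, which again gives a cycle.

For $\calR$, take $k$ graphs on $Q$. In the $i$-th, the arc $p\to q$ has the block whose detour goes from $p$ through all of $Y_i$ to $q$. No $Y_j$ with $j\ne i$ is contained in $Y_i$. So a run satisfies pair $i$ exactly when it takes infinitely many detours, all but finitely many of them from the $i$-th graph. As above, such a run exists exactly when the recurring arcs of that graph contain a cycle.
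\end{proof}

Now let $\calA$ encode $H$, and let $\calP$ be a union-closed zero-error complement of $\calA$. Let $U$ be the set of states that $\calP$ reaches with positive probability on some finite, possibly empty, sequence of blocks.

\begin{definition}[$V$-Class]
For $V\subseteq E$, draw an edge from $u\in U$ to $u'\in U$ if some block $w_e$ with $e\in V$ leads from $u$ to $u'$ with positive probability. A \emph{$V$-class} is a bottom strongly connected component of this graph, and $\Omega(V)$ is the set of $V$-classes. For $V\ne\emptyset$ and $C\in\Omega(V)$, let $\widehat C$ consist of all states on paths of positive probability that start in $C$ and read one block of $V$.
\end{definition}

The $\emptyset$-classes are the singletons of $U$.

\begin{lemma}
\label{lem:test}
For every $V\subseteq E$ and $\eta>0$ there is a finite sequence $y(V,\eta)$ of blocks of $V$, containing each of them, with the following properties.
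\begin{enumerate}
\item From each state of $U$, the run on $y(V,\eta)$ ends in a $V$-class with probability at least $1-\eta$.
\item If $V\ne\emptyset$, then from each state of a $V$-class $C$ the run visits all of $\widehat C$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $V=\emptyset$ take the empty word. Otherwise choose $j$ blocks of $V$ independently and uniformly. The states at block boundaries form a finite Markov chain. If continued forever, it almost surely enters a $V$-class $C$ and traverses each of the finitely many paths that define $\widehat C$. So the sum of the failure probabilities, over both properties and all starting states, has expectation tending to $0$ as $j$ grows. Fix a choice of blocks for which this sum is below $\eta$, and put all blocks of $V$ in front of it. Both properties persist, because $U$ and the $V$-classes are closed under these blocks.
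\end{proof}

\begin{lemma}
\label{lem:accepting}
If $V\ne\emptyset$ is acyclic and $C\in\Omega(V)$, then $\widehat C$ is an accepting set of $\calP$.
\end{lemma}

\begin{proof}
Let $x$ be a sequence of blocks that reaches $C$ with positive probability. The word $x\,y(V,2^{-1})\,y(V,2^{-2})\cdots$ is not in $\scrL(\calA)$, so $\calP$ accepts it almost surely. A run that is in $C$ after $x$ stays in $\widehat C$. By the Borel--Cantelli lemma, it almost surely visits all of $\widehat C$ infinitely often.
\end{proof}

The next lemma takes the place of the fooling set argument.

\begin{lemma}[Splitting]
\label{lem:split}
Let $a$ and $b$ be opposite arcs such that $V_a=V\cup\{a\}$ and $V_b=V\cup\{b\}$ are both acyclic. Then
\[
|\Omega(V)|\ \ge\ |\Omega(V_a)|+|\Omega(V_b)|.
\]
\end{lemma}

\begin{proof}
Each $V_a$-class is closed under the blocks of $V$. Hence it contains at least one $V$-class, and it contains every $V$-class that it meets. The same holds for $V_b$-classes.

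Form a bipartite multigraph with sides $\Omega(V_a)$ and $\Omega(V_b)$. A $V$-class that lies in a class on each side is an edge between these two classes. A $V$-class that lies in a class on just one side is called \emph{private}. A connected component with $p$ vertices has at least $p-1$ edges. So the inequality holds if every component has a vertex containing a private class.

Suppose some component has no private class, and let $Y\ne\emptyset$ be the union of the $V$-classes that are its edges. Each state of $Y$ lies in a $V_a$-class and in a $V_b$-class of the component. Each $V$-class inside a vertex of the component is contained in $Y$. Let $x$ reach $Y$ with positive probability, put $\eta_i=2^{-i-3}$, and consider the word
\[
w=x\prod_{i\ge1}y(V_a,\eta_i)\,y(V,\eta_i)\;y(V_b,\eta_i)\,y(V,\eta_i).
\]
A run that begins the factor $y(V_a,\eta_i)\,y(V,\eta_i)$ in $Y$ begins it in some $V_a$-class $C$. With probability at least $1-2\eta_i$, it visits exactly the states of $\widehat C$ during this factor and ends in a $V$-class inside $C$, hence in $Y$. The same is true with $b$ for $a$.

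So, given that the run is in $Y$ after $x$, all factors behave in this way with probability at least $1-4\sum_i\eta_i=1/2$. In that event the states visited infinitely often form a union of sets $\widehat C$, each of which is accepting by Lemma~\ref{lem:accepting}. Since $\calP$ is union-closed, it accepts $w$ with positive probability. But both $a$ and $b$ recur in $w$, so $w\in\scrL(\calA)$. This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n,k\ge1$.
\begin{enumerate}
\item There is a Streett automaton with $n+2k$ states and $k+1$ pairs, all of whose union-closed zero-error complements have at least $n!\,(k!)^n$ states.
\item If $r\ge2$ and $k\le\binom{r}{\lfloor r/2\rfloor}$, there is a Rabin automaton with $n+r$ states and $k$ pairs, all of whose union-closed zero-error complements have at least $(n!)^k$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
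For acyclic $V$, let $\lambda(V)$ be the number of ways to order each component of $H$ linearly so that all arcs of $V$ point forward. We show $|\Omega(V)|\ge\lambda(V)$ by downward induction on $|V|$. There is always at least one $V$-class, which settles the case $\lambda(V)=1$. If $\lambda(V)>1$, two of the orderings disagree on a pair of vertices. Let $a$ and $b$ be the two arcs between these vertices. Neither is in $V$, both $V_a$ and $V_b$ are acyclic, and $\lambda(V)=\lambda(V_a)+\lambda(V_b)$. Lemma~\ref{lem:split} completes the induction.

For $V=\emptyset$ we get $|U|\ge\lambda(\emptyset)$, which is the product of the factorials of the component sizes. Now apply Lemma~\ref{lem:encode}.
\end{proof}

With $r=n$ and $k=\binom{n}{\lfloor n/2\rfloor}$, the second bound is doubly exponential in the number of states.

\begin{corollary}
\label{cor:tight}
For Streett automata with $n\ge4$ states and $k\ge2$ pairs, union-closed zero-error complements need $2^{\Theta(n\lg n+n\mu\lg\mu)}$ states in the worst case, where $\mu=\min(n,k)$.
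\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $k_0=\min(k-1,\lfloor n/4\rfloor)\ge\mu/8$ and $n_0=n-2k_0\ge n/2$, and pad with pairs $\langle\emptyset,\emptyset\rangle$. For the upper bound, Cai and Zhang~\cite{CZ12} construct an equivalent deterministic Rabin automaton with $2^{O(n\lg n+n\mu\lg\mu)}$ states. Reading its pairs as Streett pairs gives a union-closed complement.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

Fix a Muller automaton $\calA=\langle\Sigma,S,Q,\Delta,\calF\rangle$ with $n\ge2$ states. We first turn acceptance into a disjunction of properties that ignore finite prefixes. We then give each property a gauge, and finally combine the gauges by sampling.

For $w\in\Sigma^\omega$, let $Q_t$ be the set of states reachable on $w[0..t)$. Define a word $\alpha$ over the alphabet $2^{S\times S}$ by
\[
\alpha(t)=\{(v,v')\mid v\in Q_t,\ \langle v,w(t),v'\rangle\in\Delta\}.
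\]
The subset construction computes $\alpha$ from $w$ with $2^n$ states. For nonempty $X\subseteq S$, an \emph{$X$-path} of $\alpha$ is a sequence $\varrho(t_0)\varrho(t_0+1)\cdots$ of states of $X$, starting at any time $t_0$, that visits each state of $X$ infinitely often and satisfies $(\varrho(t),\varrho(t+1))\in\alpha(t)$ for $t\ge t_0$. Its first state is reachable. Hence $w\in\scrL(\calA)$ if and only if $\alpha$ has an $X$-path for some $X\in\calF$.

\begin{definition}[Gauge]
\label{def:gauge}
A \emph{gauge of size $N$} consists of a complete deterministic transition system with an initial state and at most $N$ states, a \emph{height} in $[0..N)$ for each state, and a set $\Yes$ of heights. Given a word $\alpha$ and $s\le t$, let $z(s,t)$ be the state reached from the initial state on $\alpha[s..t)$, and let $h(s,t)$ be its height. We require, for all $\alpha$:
\begin{enumerate}
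\item[(G1)] $h(s,t)\le h(s,t+1)$.
\item[(G2)] If $s\le s'\le t$, then $h(s',t)\le h(s,t)$, and equality implies $z(s',t)=z(s,t)$.
\end{enumerate}
Then $h^*=\lim_{s\to\infty}\lim_{t\to\infty}h(s,t)$ exists. The gauge \emph{decides} the property ``$h^*\in\Yes$'' of $\alpha$.
\end{definition}

Heights take finitely many values. So every word has a \emph{settling time} $T$ such that, for each $s\ge T$, we have $h(s,t)\le h^*$ for all $t\ge s$, with equality for all large $t$.

\begin{theorem}[Gauge]
\label{thm:gauge}
For every nonempty $X\subseteq S$, the property ``$\alpha$ has an $X$-path'' is decided by a gauge of size
\[
N=(n^2+1)^{2n+1}\bigl((n+1)(n+2)\bigr)^n=2^{O(n\lg n)}.
\]
\end{theorem}

The proof is in the appendix. For the rest of this section, let $\calD_1,\dots,\calD_M$ be gauges of size $N$ over a common alphabet, with $M\ge1$. We write $z_i$, $h_i$, $h_i^*$ and $\Yes_i$ for the data of $\calD_i$.

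\begin{definition}[Probe]
The \emph{probe} $(i,s)$ is \emph{launched} at time $s$. Its content at a time $t>s$ is $(i,z_i(s,t),z_i(s+1,t))$. It \emph{expires} at the first time $t\ge s+2$ with $z_i(s,t)=z_i(s+1,t)$, if there is one. It is \emph{alive} at the times after $s$ and before its expiry.
\end{definition}

The content of a probe can be updated letter by letter. Its lifetime depends only on the input word.

\begin{example}
Over $\{a,b,c\}$, consider the property that both $a$ and $b$ occur infinitely often. A gauge remembers which of $a,b$ it has seen. The states $\emptyset,\{a\},\{b\},\{a,b\}$ have heights $0,1,2,3$, and $\Yes=\{3\}$. A probe launched at an $a$ stays alive until the next $a$ is read, however long that takes. If there is a last $a$, its probe never expires. Such probes are the source of error in the construction.
\end{example}

\begin{lemma}
\label{lem:few}
At most $MN$ probes are alive at any time.
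\end{lemma}

\begin{proof}
Fix $i$ and $t$. If $(i,s)$ is alive at $t$ and $s\le t-2$, then $h_i(s,t)>h_i(s+1,t)$ by (G2). Since $h_i(s,t)$ is nonincreasing in $s$, there are at most $N-1$ such $s$. The only other candidate is $s=t-1$.
\end{proof}

The sampler below evaluates the $M$ gauges one after another, each for the duration of a \emph{leg}. A leg is timed by one probe, while a second register looks for a probe to time the next leg. The results cannot all be stored, so the sampler keeps only their sum. As in inductive counting~\cite{Imm88,Sze88}, the sum is maximal only if every result is right.

\begin{definition}[Sampler]
Let $0<\delta\le1/2$ and $\varepsilon=\delta/(MN)$. A \emph{draw} at time $t$ returns each of the probes $(1,t),\dots,(M,t)$ with probability $\varepsilon$, and returns nothing with the remaining probability.

The \emph{sampler} has an \emph{idle} state for each priority in $[1..2MN+1]$, and it starts in the idle state of priority $1$. Its other states are \emph{busy} and have priority $1$. A busy state consists of
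\begin{itemize}
\item a register $A$ holding the content of a probe;
\item a register $B$, which is empty or holds the content of a probe;
\item an index $j\in[1..M]$ and a state $z$ of $\calD_j$;
\item a sum $\theta\in[0..MN)$ and a bit $\beta$.
\end{itemize}
To \emph{start leg $j$} means to set the index to $j$, to put $\calD_j$ in its initial state and to empty $B$. The step from time $t$ to time $t+1$ is as follows.

In an idle state the sampler draws. If it gets nothing, it moves to the idle state of priority $1$. Otherwise it puts the probe in $A$, sets $\theta=\beta=0$ and starts leg $1$ at time $t+1$.

In a busy state it first advances $A$ and $z$ by the letter read. If $B$ is empty, it draws into $B$. Otherwise it advances $B$, and empties $B$ if that probe expires. If the probe in $A$ does not expire at time $t+1$, the step is over. If it does, the leg ends. The sampler adds the height of $z$ to $\theta$, and sets $\beta=1$ if this height is in $\Yes_j$. Then there are three cases.
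\begin{enumerate}
\item If $j=M$, it moves to the idle state of priority $2\theta+2+\beta$.
\item If $j<M$ and $B$ is not empty, it moves the probe from $B$ to $A$ and starts leg $j+1$.
\item Otherwise it moves to the idle state of priority $1$.
\end{enumerate}
\end{definition}

The sampler has $O(M^4N^6)$ states, and only its transition probabilities depend on $\delta$. Fix an input word, and let $T$ be a settling time for all $M$ gauges. Let $\beta^*=1$ if $h_i^*\in\Yes_i$ for some $i$, and $\beta^*=0$ otherwise. Put
\[
p^*=2\sum_{i=1}^Mh_i^*+2+\beta^*.
\]

\begin{lemma}
\label{lem:idle}
Condition on any history up to time $\tau$.
\begin{enumerate}
\item If the sampler is idle at time $\tau$, then at each time $t\ge\tau$ it is idle with probability at least $1-\delta$.
\item If a leg starts at time $\tau$, then at each time $t\ge\tau$ before that leg ends, $B$ is empty with probability at least $1-\delta$.
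\end{enumerate}
\end{lemma}

\begin{proof}
In either case, failure means that a register holds a probe that is alive at $t$ and was drawn at time $\tau$ or later. There is at most one draw in each step, so a given probe is drawn with probability at most $\varepsilon$. By Lemma~\ref{lem:few}, failure has probability at most $MN\varepsilon=\delta$. In the second case, note that the end of the leg is determined by the probe in $A$ and does not depend on the draws into $B$.
\end{proof}

\begin{lemma}[Relay]
\label{lem:relay}
Condition on any history in which the sampler is idle at a time $\tau\ge T$. Then it later visits priority $p^*$ with probability at least $c=((1-\delta)\varepsilon)^M$.
\end{lemma}

\begin{proof}
Consider only probes launched at time $\tau$ or later. Every such probe $(i,s)$ expires. Indeed, both $h_i(s,t)$ and $h_i(s+1,t)$ eventually equal $h_i^*$, and then the two states agree by (G2).

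Choose $t_0>\tau$ with $h_i(\tau,t_0)=h_i^*$ for all $i$. For $j=1,\dots,M$, let $\pi_j$ be a probe that expires last among those alive at $t_{j-1}$, and let $t_j>t_{j-1}$ be its expiry time. It exists, because the probes launched at $t_{j-1}-1$ are alive at $t_{j-1}$. By this choice, every probe launched in $[\tau..t_{j-1})$ has expired by time $t_j$. This has two consequences.

First, $z_i(\tau,t_j)=z_i(\tau+1,t_j)=\dots=z_i(t_{j-1},t_j)$ for every $i$. Therefore
\begin{equation}
\label{eq:leg}
h_i(s,t_j)=h_i^*\qquad\text{for all }s\in[\tau..t_{j-1}].
\end{equation}
Second, for $j<M$ the probe $\pi_{j+1}$ is alive at $t_j$, so it is launched in $[t_{j-1}..t_j)$.

By Lemma~\ref{lem:idle}, with probability at least $(1-\delta)\varepsilon$ the sampler is idle at the launch time of $\pi_1$ and draws $\pi_1$. Leg $1$ then starts no later than $t_0$ and ends at $t_1$.

Suppose that leg $j<M$ starts no later than $t_{j-1}$, with $\pi_j$ in $A$. By Lemma~\ref{lem:idle} again, with conditional probability at least $(1-\delta)\varepsilon$ the register $B$ is empty at the launch time of $\pi_{j+1}$ and receives $\pi_{j+1}$. This probe is still alive at $t_j$. So leg $j+1$ starts at $t_j$ with $\pi_{j+1}$ in $A$.

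With probability at least $c$, all $M$ legs run in this way. By~\eqref{eq:leg}, leg $j$ then contributes $h_j^*$, and the sampler reaches priority $p^*$ at time $t_M$.
\end{proof}

\begin{lemma}
\label{lem:correct}
The sampler is idle infinitely often with probability at least $1-\delta$. On this event, the largest priority that it visits infinitely often is almost surely $p^*$. Outside this event, that priority is $1$.
\end{lemma}

\begin{proof}
At each time the sampler is idle with probability at least $1-\delta$, so the first claim follows from the reverse Fatou lemma. The last claim holds because busy states have priority $1$.

A leg $j$ that starts at time $T$ or later contributes at most $h_j^*$. Consider a completed sequence of $M$ such legs. If every leg $j$ contributes exactly $h_j^*$, the resulting priority is $p^*$. Otherwise the sum is smaller by at least $1$, and the priority is at most $2\sum_ih_i^*+1<p^*$. So no priority above $p^*$ recurs.

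Fix $\tau_0\ge T$, and let $Z$ be the event that $p^*$ is not visited after time $\tau_0$. By L\'evy's zero--one law, the conditional probability of $Z$ given the history up to time $\tau$ converges almost surely to the indicator of $Z$. By Lemma~\ref{lem:relay}, this conditional probability is at most $1-c$ whenever the sampler is idle at time $\tau\ge\tau_0$. Hence almost no run is both in $Z$ and idle infinitely often. Taking the union over $\tau_0$ proves the second claim.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\calA$ be a Muller automaton with $n\ge2$ states, and let $0<\delta\le1/2$. Each of $\overline{\scrL(\calA)}$ and $\scrL(\calA)$ is recognized with error $\delta$ by a probabilistic parity automaton with $2^{O(n\lg n)}$ states. The constant in the exponent is absolute, and only the transition probabilities depend on $\delta$.
\end{theorem}

\begin{proof}
If $\calF$ has no nonempty member, then $\scrL(\calA)$ is empty and the claim is trivial. Otherwise take the gauges of Theorem~\ref{thm:gauge} for the $M\le2^n$ nonempty members of $\calF$. Run the subset construction on the input $w$, and feed $\alpha$ to the sampler. This takes $2^n\cdot O(M^4N^6)=2^{O(n\lg n)}$ states.

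The priority $p^*$ is odd exactly when $w\in\scrL(\calA)$. By Lemma~\ref{lem:correct}, such a word is accepted with probability $0$, and every other word with probability at least $1-\delta$.

To recognize $\scrL(\calA)$, replace the priority $2\theta+2+\beta$ by $2\theta+3-\beta$, and change $p^*$ accordingly. The proofs are unchanged.
\end{proof}

\begin{corollary}
\label{cor:buchi}
For every Muller automaton $\calA$ with $n\ge2$ states, there is a probabilistic B\"uchi automaton with $2^{O(n\lg n)}$ states that accepts a word with positive probability if and only if the word is not in $\scrL(\calA)$.
\end{corollary}

\begin{proof}
We use the usual passage from parity to B\"uchi acceptance. Simulate the complement from Theorem~\ref{thm:upper} with $\delta=1/2$. In each step, until it has committed, the new automaton commits with probability $1/2$ to a uniformly chosen even priority $p$. From then on, states of priority $p$ are accepting, and a larger priority leads to a rejecting sink. There are countably many choices of a time and a priority, and each has positive probability. So the new automaton accepts with positive probability exactly when the old one does.
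\end{proof}

The fooling set of Sakoda and Sipser~\cite{SS78} for finite words shows that an exponential cost remains.

\begin{proposition}
\label{prop:subset}
For every $n$ there is a B\"uchi automaton with $n$ states whose complements with any error $\delta<1$, under any acceptance condition, have at least $2^n$ states.
\end{proposition}

\begin{proof}
Let all states of $S$ be initial and accepting. For each $Y\subseteq S$ there is a letter $e_Y$ with the transitions $v\to v$ for $v\in Y$. The word $e_Y(e_{S\setminus Y'})^\omega$ is rejected exactly when $Y\subseteq Y'$. So for each $Y$ a complement has a state $u_Y$ that is reached with positive probability on $e_Y$, and from which $(e_{S\setminus Y})^\omega$ is accepted with positive probability. If $u_Y=u_{Y'}$, then $Y\subseteq Y'$ and $Y'\subseteq Y$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The factor $(k!)^n$ in the bound of Cai and Zhang is the price of making no error. Randomness alone does not reduce it for union-closed outputs, while any positive error removes it. The two proofs meet at Lemma~\ref{lem:accepting}. With zero error, every recurrent class on an acyclic set of blocks must be accepting, however unlikely it is to be reached. The sampler has rejecting classes, in which it waits for a probe that never expires, and Lemma~\ref{lem:few} bounds their total probability.

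Two questions remain. At positive error we have not closed the gap between $2^n$ and $2^{O(n\lg n)}$. The sampler is polynomial in the number and size of the gauges, so the factor $\lg n$ comes entirely from Theorem~\ref{thm:gauge}. At zero error, Lemma~\ref{lem:split} uses union-closure, and we have not determined the cost for arbitrary Muller outputs.

\appendix
\section{Proofs}

We prove Theorem~\ref{thm:gauge}. The gauge alternately keeps the states that are reachable from far back and those that are reachable through all of $X$. This alternation is the fair-cycle iteration of Emerson and Lei~\cite{EL86}, and a forward counterpart of the ranking of Kupferman and Vardi~\cite{KV01}. Later stages are restarted when an earlier one changes, much as in Safra's construction~\cite{Saf88}. We add numerical \emph{records}, which make runs with different starting times comparable and so give (G2).

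Let $X=\{x_1,\dots,x_m\}$, and delete from every letter the pairs outside $X\times X$. For $d\in[0..m]$ and $v\in X$, put $d\ominus v=d-1$ if $d>0$ and $v=x_d$, and $d\ominus v=d$ otherwise. This operation is nondecreasing in $d$.

\begin{definition}[Layer]
We write $y\cdot\sigma$ for the result of advancing a layer $y$ by a letter $\sigma$. There are two kinds of layers.
\begin{itemize}
\item A \emph{set layer} is a set $R\subseteq X$. It advances to $\sigma(R)$, and its \emph{weight} is $|R|$. Set layers are ordered by inclusion.
\item A \emph{debt layer} is a function $f\colon R\to[0..m]$ with $R\subseteq X$. It advances to the function $f'$ on $\sigma(R)$ given by
\[
f'(v')=\min\{f(v)\ominus v'\mid v\in R,\ (v,v')\in\sigma\}.
\]
Its \emph{weight} is $\sum_vf(v)$. Debt layers with the same domain are ordered pointwise.
\end{itemize}
The \emph{child} of a set layer $R$ is the debt layer with constant value $m$ on $R$. The child of a debt layer $f$ is the set layer $f^{-1}(0)$. We also use a dummy layer $y_0$, which never changes and whose child is the set layer $X$.
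\end{definition}

Advancing preserves the order. If $y\le y'$, then the weight of $y$ is at most that of $y'$, with equality only for $y=y'$. All weights lie in $[0..n^2]$.

\begin{lemma}
\label{lem:older}
Let a layer be advanced along $\alpha$. Take its children at times $a\le a'$ and advance them on their own. From time $a'$ on, the older child is at most the younger.
\end{lemma}

\begin{proof}
We have $\child(y)\cdot\sigma\le\child(y\cdot\sigma)$ for every layer $y$. For a set layer this says that debts are at most $m$. For a debt layer it says that successors of states with debt $0$ have debt $0$. For $y_0$ it says $\sigma(X)\subseteq X$. Since advancing preserves the order, the inequality extends from letters to words, and the claim follows.
\end{proof}

\begin{definition}[The Gauge for $X$]
Let $\ell=2n+1$. A state consists of layers $y_1,\dots,y_\ell$ and records $r_1,\dots,r_\ell\in[0..n^2]$. To \emph{spawn} layer $j$ is to set $y_j$ to $\child(y_{j-1})$ and $r_j$ to its weight. The initial state is obtained by spawning layers $1,\dots,\ell$ in this order.

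On a letter, all layers advance. If some layer now has weight below its record, let $j$ be the least such index. Set $r_j$ to the weight of $y_j$, and spawn layers $j+1,\dots,\ell$ in this order.

The height of a state is the number of vectors in $[0..n^2]^\ell$ that are lexicographically greater than $(r_1,\dots,r_\ell)$. The set $\Yes$ consists of the heights for which $r_\ell>0$. Only reachable states are kept.
\end{definition}

The odd layers are set layers, and we write $R_i=y_{2i-1}$ for $i\in[1..n+1]$. Layer $j$ is spawned whenever layer $j-1$ is. So by Lemma~\ref{lem:older}, $y_j\le\child(y_{j-1})$ in every reachable state. This means that
\begin{equation}
\label{eq:nested}
R_1\supseteq\dots\supseteq R_{n+1},\qquad y_{2i}\text{ has domain }R_i\text{ and is }0\text{ on }R_{i+1}.
\end{equation}
Hence the layers are determined by giving, for each $v\in X$, the number of sets $R_i$ that contain it and at most one debt. This leaves at most $((n+2)(n+1))^n$ possibilities. There are $(n^2+1)^\ell$ record vectors, so the size is at most $N$. The record vector never increases lexicographically, which is (G1).

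Consider a run from time $s$ to time $t$, with records $r_1,\dots,r_\ell$ at time $t$. Let $a_j$ be the last time at which layer $j$ was spawned, so that $a_1=s$. After $a_j$, the layers up to $j$ only advance. The record $r_j$ is the least weight of layer $j$ during $[a_j..t]$, and $a_{j+1}$ is the first time in this interval at which that weight occurs. We use the last statement to define $a_{\ell+1}$ as well.

\begin{lemma}
\label{lem:compare}
Let $s\le s'\le t$, and use primes for the run from $s'$. Let $j\in[1..\ell+1]$, and suppose that $r_i=r_i'$ for all $i<j$. Then $a_j\le a_j'$, and the layers below $j$ agree in the two runs throughout $[a_j'..t]$. If $j\le\ell$, then also $r_j\le r_j'$.
\end{lemma}

\begin{proof}
The first two claims are clear for $j=1$. Suppose they hold for some $j\le\ell$. Then $y_j$ and $y_j'$ descend from children of the same advancing layer, taken at times $a_j\le a_j'$. By Lemma~\ref{lem:older}, $y_j\le y_j'$ throughout $[a_j'..t]$. Hence $r_j\le r_j'$.

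Suppose that $r_j=r_j'$. At time $a_{j+1}'$ the weight of $y_j'$ is $r_j$, and the weight of $y_j$ is at least $r_j$. So $y_j=y_j'$ at that time and afterwards, and $a_{j+1}\le a_{j+1}'$. This proves the first two claims for $j+1$.
\end{proof}

By Lemma~\ref{lem:compare}, the record vector of the earlier run is lexicographically at most that of the later run. If the vectors are equal, so are all the layers. This is (G2).

It remains to identify the property that the gauge decides. Let $T$ be a settling time and consider the run from $T$. From some time $T_1$ on its height is $h^*$, so its records are constant and its layers only advance. Write $y_j(t)$ and $R_i(t)$ for these layers at times $t\ge T_1$.

\begin{lemma}
\label{lem:stable}
For $j\in[1..\ell]$ and $b\ge T_1$, the child of $y_{j-1}(b)$, advanced on its own from time $b$, eventually coincides with $y_j$.
\end{lemma}

\begin{proof}
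At some time $t$ the run from $b$ has height $h^*$. By (G2) it is then in the same state as the run from $T$. By Lemma~\ref{lem:compare}, its layer $j$ was last spawned at a time $a_j'\ge b$, as the child of $y_{j-1}(a_j')$. Layer $j$ of the run from $T$ was last spawned at a time $a_j\le b$. By Lemma~\ref{lem:older}, the child taken at time $b$ lies between these two layers at time $t$, when they are equal. It therefore equals $y_j$ from time $t$ on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
We must show that $\alpha$ has an $X$-path if and only if the final record $r_\ell$ of the run from $T$ is positive.

Let $\varrho$ be an $X$-path. We show by induction on $i$ that $\varrho(t)\in R_i(t)$ for all large $t$. The child of $y_0$ taken at a late time contains the current state of $\varrho$, and continues to do so as it advances. So the case $i=1$ follows from Lemma~\ref{lem:stable}.

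Suppose the claim holds for some $i\le n$. For large $t$, the debt of $\varrho(t+1)$ in layer $2i$ is at most $d\ominus\varrho(t+1)$, where $d$ is the debt of $\varrho(t)$. Since $\varrho$ visits every state of $X$ infinitely often, this debt is eventually $0$. The child of $y_{2i}$ taken after that time follows $\varrho$ forever, and Lemma~\ref{lem:stable} gives the claim for $i+1$.

Thus $R_{n+1}$ is nonempty at all large times. An empty set layer stays empty as it advances, so $R_{n+1}$ has been nonempty since it was last spawned. Hence $r_\ell>0$.

Conversely, let $r_\ell>0$. By~\eqref{eq:nested}, the sets $R_1(T_1),\dots,R_{n+1}(T_1)$ form a chain of $n+1$ nonempty subsets of $X$. Since $|X|\le n$, we have $R_i(T_1)=R_{i+1}(T_1)$ for some $i$. Both layers advance by the same rule, so they remain equal, and they are never empty. By~\eqref{eq:nested}, all debts in $y_{2i}(t)$ are $0$ for $t\ge T_1$.

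By Lemma~\ref{lem:stable}, for each $b\ge T_1$ there is a time $b'>b$ at which the child of $R_i(b)$ has all debts $0$. Its debts started at $m$. So every state of $R_i(b')$ is reached from $R_i(b)$ by a path over $\alpha[b..b')$ that visits $x_m,\dots,x_1$. Iterating gives times $b_0<b_1<\cdots$ with this property for each consecutive pair. The sets $R_i(b_j)$ are finite and nonempty, so K\"onig's lemma joins these finite paths into an $X$-path.
\end{proof}

\end{document}
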